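# On the Zero-Error Capacity of Arbitrary Channels with Finite Input and Output Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies zero-error communication, without feedback and from a known initial state, over any finite-alphabet channel whose output depends on finitely many past inputs and outputs. We show that the capacity is a limit of max–min expressions in the Shannon capacities of explicit finite graphs. The graphs needed for a given accuracy can be computed from the table of possible transitions. Approximating the capacity of such channels, even binary ones, is therefore Turing equivalent to approximating the Shannon capacity of graphs. We also give a necessary and sufficient condition for positive capacity and prove that testing it from the table is PSPACE-complete. When the capacity is zero, $n$ uses carry $O(n^{1-\delta}\log n)$ bits for some $\delta>0$, and no single $\delta$ works for all channels.

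## I. Introduction

Zero-error capacity is the highest rate at which a channel can be used with no possibility of a decoding error. Shannon [1] showed that for a memoryless channel it equals $\log\Theta(G)$, where $G$ is the confusability graph and $\Theta$ is now called its Shannon capacity. Lovász [2] evaluated $\Theta$ for the pentagon. To our knowledge, it is still unknown whether an algorithm can approximate $\Theta$ for all graphs (see [3]). Positivity, on the other hand, is simple: the capacity is positive exactly when two inputs are distinguishable.

Ahlswede, Cai and Zhang [4] began the study of channels with memory. Binary channels with one input memory were treated in [5], [6], and a channel with one output memory in [7]. Cao, Shao and Ge [8] then considered the model with $K_1-1$ past inputs and $K_2-1$ past outputs. They determined or bounded the capacity of one family, the semantic channels. They left the general problem open, noting that the usual description by a graph no longer suffices.

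Output memory is the obstacle. With input memory alone, a few fixed input symbols reset the channel, so codes can be concatenated. With output memory, the sender may be unable to reset the channel or to learn its state, and distinguishable inputs no longer guarantee a positive rate [8]. One output memory already includes compound channels with an informed receiver, which were solved by Gargano, Körner and Vaccaro [9]. It also includes repeated switching between two channels, which can be strictly worse than both [10].

Related results for finite-state channels assume feedback and state information [11], or concern erasure and additive noise channels [12]. For general finite-state channels, the ordinary capacity cannot be approximated by any algorithm [13].

*Contributions:* We treat all finite alphabets and all $K_1,K_2$, with a known initial state and no feedback.

- We express the capacity $C$ through Shannon capacities of finite graphs, with a computable error bound (Theorem 1). Thus the general problem of [8] is algorithmically solvable if and only if Shannon's memoryless problem is (Corollary 1).
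- We characterize the channels with $C>0$ (Theorem 2). Deciding positivity from the transition table is PSPACE-complete (Theorem 3).
- We show that $C=0$ forces a power saving in the number of transmitted bits (Theorem 2), and that this power can be arbitrarily small (Theorem 4).

The proofs use the theorem of [9] and Simon's factorization forests [14]. The strategy of replacing a long weighted product by a bounded one, level by level in such a forest, comes from the work of Colcombet and Daviaud on distance automata [15]. The nested blocks in Theorem 4 are in the spirit of Simon's automata with fractional-power growth [16].

*Notations:* Logarithms have base 2, $[k]=\{1,\dots,k\}$, and $|u|$ is the length of a word $u$. Matrices and their products are Boolean, and are compared entrywise. A matrix $E$ is idempotent if $E^2=E$. Two distinct tuples are adjacent in a strong product $\boxtimes$ of graphs if they are equal or adjacent in every coordinate. With $\alpha$ the independence number, $\Theta(G)=\sup_t\alpha(G^{\boxtimes t})^{1/t}$. The composition of a sequence records how often each symbol occurs in it.

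## II. Problem Formulation

### A. Channel with memory

Let $\mathcal X$ and $\mathcal Y$ be finite input and output alphabets, with $A=|\mathcal X|\ge2$. The *state* consists of the previous $K_1-1$ inputs and the previous $K_2-1$ outputs, with blanks in place of symbols before time 1. Let $S$ be the number of states, and let $s_0$ be the all-blank initial state.

The channel is specified by a *table*. For each state and input letter, the table lists the nonempty set of outputs that have positive probability. Any other known initial condition can be built into the table. Our algorithms receive this table, so the difficulty of testing whether a real probability is zero [17] does not arise.

We write $p\xrightarrow{u/y}q$ if, from state $p$, the input word $u$ can produce the output word $y$ and leave the channel in state $q$.

### B. Zero-error capacity

**Definition 1 (codes and capacity).** Two input words of equal length are *distinguishable* if they have no common possible output from $s_0$. A *code* is a set of pairwise distinguishable words. Let $M(n)$ be the largest size of a code of length $n$, and put
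$$R_n=\tfrac1n\log M(n),\qquad C=\limsup_{n\to\infty}R_n .$$

Appending a fixed letter shows that $M(n)$ is nondecreasing. Hence the upper limit may be taken along the multiples of any fixed integer.

### C. Frames and their graphs

**Definition 2 (transition matrices).** For input words $u,u'$ of equal length, define $S\times S$ matrices as follows.

- $D(u)(p,q)=1$ if and only if $p\xrightarrow{u/y}q$ for some $y$.
- $T(u,u')(p,q)=1$ if and only if $p\xrightarrow{u/y}q$ and $p\xrightarrow{u'/y}q$ for some common $y$.

We call $u,u'$ *twins* if $|u|=|u'|$ and $D(u)=D(u')$.

Since $D(uv)=D(u)D(v)$, the matrices $D(u)$ form a finite monoid $\mathcal D$, which can be computed from the table. None of them has a zero row.

**Definition 3 (skeletons and routes).** A *slot* is a pair $(E,\ell)$, with $E$ idempotent and $\ell\ge1$, such that
$$V(E,\ell)=\{u\in\mathcal X^\ell:D(u)=E\}$$
is nonempty. An *item* is a letter $x$ or a slot $(E,\ell)$, and its matrix is $D(x)$ or $E$, respectively.

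A *skeleton* is a nonempty sequence $\sigma=\sigma_1\cdots\sigma_k$ of items, and $D(\sigma)$ is the product of their matrices. A *path* of $\sigma$ is a sequence of states $\rho_0,\dots,\rho_k$ with $D(\sigma_i)(\rho_{i-1},\rho_i)=1$ for all $i$. A *route* is a path that starts at $s_0$.

For a route $\rho$ and a slot $\sigma_i=(E_i,\ell_i)$, let $G_i(\rho)$ be the graph on $V_i=V(E_i,\ell_i)$ in which $u,u'$ are equal or adjacent exactly when
$$\big(E_i\,T(u,u')\,E_i\big)(\rho_{i-1},\rho_i)=1. \tag{1}$$
This condition is symmetric and holds for $u=u'$. The graph depends only on $\sigma_i,\rho_{i-1},\rho_i$. It records which words can be confused inside a long stretch of words from $V_i$ that leads from $\rho_{i-1}$ to $\rho_i$.

**Definition 4 (frames).** A *frame* $F$ is a skeleton together with a function $m_i:V_i\to\{0,1,2,\dots\}$ for each slot $i$. With $|m_i|=\sum_u m_i(u)$, its *length* is
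$$|F|=\#\{\text{letter items}\}+\sum_{\text{slots }i}\ell_i\,(|m_i|+2).$$
A *filling* of $F$ chooses, for each slot $i$, a sequence in $V_i^{|m_i|}$ of composition $m_i$. For a route $\rho$, let $G(F,\rho)$ be the subgraph induced on the fillings by the strong product of the graphs $G_i(\rho)^{\boxtimes|m_i|}$.

Only finitely many frames have length at most $N$, and they can be listed together with their graphs. We define
$$\Gamma_N=\max_{|F|\le N}\ \min_{\text{routes }\rho}\ \frac{\log\Theta(G(F,\rho))}{|F|}. \tag{2}$$

## III. Main Results

We first determine the capacity, and then examine the cases $C>0$ and $C=0$. We use two known theorems.

**Theorem A (Simon [14], with the height bound of [18]).** Let $D$ be a homomorphism from the words over a finite alphabet to a finite monoid $\mathcal D$. Every nonempty word is the root of a tree of height at most $3|\mathcal D|$ with the following properties. The leaves are single letters and have height 0. Every other node is the concatenation of its two or more children. If a node has at least three children, they all have the same idempotent image.

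**Theorem B (Gargano, Körner and Vaccaro [9]; see [19, Ch. 11]).** Let $\mathcal G$ be a finite family of graphs on a finite set $V$. Let $\alpha_t$ be the largest size of a subset of $V^t$ that is independent in $G^{\boxtimes t}$ for every $G\in\mathcal G$. Then
$$\lim_{t\to\infty}\tfrac1t\log\alpha_t=\max_P\min_{G\in\mathcal G}C(G,P).$$
Here $P$ ranges over the distributions on $V$, and
$$C(G,P)=\lim_{\eta\to0}\limsup_{t\to\infty}\tfrac1t\log\alpha\big(G^{\boxtimes t}[P,\eta]\big),$$
where $G^{\boxtimes t}[P,\eta]$ is induced on the sequences whose empirical distribution is within $\eta$ of $P$.

The first lemma isolates the property of input and output memories on which everything else rests.

**Lemma 1.** Let $u,u'$ be twins, and let $u_j,u_j'$ be twins for $j\in[m]$.

(a) $T(u,u')\le D(u)=T(u,u)$.

(b) $T(u_1\cdots u_m,\,u_1'\cdots u_m')=T(u_1,u_1')\cdots T(u_m,u_m')$.

(c) $u,u'$ are distinguishable if and only if row $s_0$ of $T(u,u')$ is zero.

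(d) If the words $a,b,u_1,\dots,u_m$ all have the same idempotent matrix $E$, then for every $j$,
$$T(au_1\cdots u_mb,\;au_1'\cdots u_m'b)\le E\,T(u_j,u_j')\,E,$$
with equality when $m=1$.

*Proof:* Part (a) is immediate. Suppose that $p\xrightarrow{u/y}q$ and $p\xrightarrow{u'/y}q'$. The output parts of $q$ and $q'$ are determined by $p$ and $y$, so they agree. Since $D(u)(p,q')=D(u')(p,q')=1$, both $q$ and $q'$ can be reached from $p$ with the input $u$. Their input parts therefore agree too, and $q=q'$.

This proves (c). Applying it to the successive pieces of a common output proves (b). For (d), expand the left side by (b) and bound every factor except $T(u_j,u_j')$ by $E$. ∎

**Definition 5 (markings).** A *marking* of an input word $x$ is a factorization
$$x=w_0\,(a_1v_1b_1)\,w_1\cdots(a_rv_rb_r)\,w_r,\qquad r\ge0, \tag{3}$$
in which $a_i,v_i,b_i$ are nonempty and have the same idempotent matrix $E_i$. The letters of the words $v_i$ are *free*, and all other letters are *frozen*. The *pattern* of the marking consists of the words $w_i,a_i,b_i$ and the lengths $|v_i|$.

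Put
$$H=3|\mathcal D|,\qquad \delta=\frac1{H+1},\qquad \beta(n)=(2H+1)\,n^{1-\delta}\log(4An). \tag{4}$$

**Lemma 2.** All words of length $n$ can be marked so that at most $2^{\beta(n)}$ different patterns occur.

*Proof:* We show by induction on $h$ that a word of length $n$ with a tree of height at most $h$ has a marking with at most $(2h+1)n^{h/(h+1)}$ frozen letters. This is clear for a single letter.

For a longer word, put $\tau=n^{h/(h+1)}$, and call a child of the root *short* if its length is at most $\tau$. If there are at least three short children, all children have the same idempotent matrix. We then take the first short child as $a$, the last short child as $b$, and everything between them as $v$. If there are at most two short children, we freeze them.

In both cases at most $2\tau$ letters have been frozen, and every child not yet treated has some length $n_j>\tau$. Marking these children by induction freezes at most
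$$\sum_j(2h-1)\,n_j^{1-1/h}\le(2h-1)\,n\,\tau^{-1/h}=(2h-1)\tau$$
further letters. This completes the induction.

By Theorem A, $f=(2H+1)n^{1-\delta}$ frozen letters always suffice. A pattern is determined by the position, value and role ($w$, $a$ or $b$) of each frozen letter. Hence there are at most $(3An+1)^f\le2^{\beta(n)}$ patterns. ∎

The next lemma transfers examples to the binary setting of [8].

**Lemma 3.** Let $d=\lceil\log\max(A,|\mathcal Y|)\rceil$ and $B=3d+2$. From any channel one can construct a channel with binary input and output, and with parameters $K_1B$ and $(K_2+1)B$, whose largest code of length $Bn$ has size $M(n)$. Its capacity is $C/B$.

*Proof:* Divide time into blocks of length $B$. The first $d$ input bits of a block select a letter of $\mathcal X$ through a fixed surjection. Give the letters of $\mathcal Y$ distinct labels $c_1\cdots c_d\in\{0,1\}^d$, and represent them by the output blocks
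$$1^{d+1}\,0\,c_1\,0\,c_2\,0\cdots c_d\,0.$$

The string $110$ occurs only at the end of the header $1^{d+1}0$. The output window therefore determines the position within the block, either through this string or through its blanks. The two windows also contain the state of the original channel.

The new channel first emits the header, by the end of which the input letter is known. It then allows exactly those bits that continue the block of some possible output letter. In states that cannot occur, it outputs 0. The possible outputs of $n$ blocks thus correspond bijectively to those of the $n$ selected letters. ∎

### A. The value of the capacity

**Theorem 1 (capacity formula).** For every channel of Section II-A and every $N\ge1$,
$$\Gamma_N\le\liminf_{n\to\infty}R_n\le C.$$
There is an algorithm that, given the table and a rational $\varepsilon\in(0,1)$, returns an $N$ with
$$C\le\Gamma_N+\varepsilon .$$
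In particular, $C=\lim_{N\to\infty}\Gamma_N$.

For the converse, we must replace an arbitrarily long skeleton by one of bounded length. Let $\sigma=\sigma_1\cdots\sigma_K$ carry nonnegative weights on its positions. A *folding* of $\sigma$ with *loss* at most $e$ consists of a skeleton $\sigma'=\sigma_1'\cdots\sigma'_{k'}$ and a map $\varphi:[K]\to[k']$ with two properties.

1. $D(\sigma')=D(\sigma)$, and $\sigma'_{\varphi(j)}=\sigma_j$ for every $j$.
2. For every path $\rho'$ of $\sigma'$, there is a path $\rho$ of $\sigma$, with the same first and last states, such that
$$(\rho_{j-1},\rho_j)=(\rho'_{\varphi(j)-1},\rho'_{\varphi(j)})$$
outside a set of positions $j$ of total weight at most $e$.

We call these exceptional positions *lost*. They may depend on $\rho'$.

**Lemma 4.** Given a finite set $\mathcal I$ of items and a rational $\eta\in(0,1)$, one can compute an integer $k$ with the following property. Every skeleton over $\mathcal I$ of total weight $\Lambda$ has a folding with at most $k$ items and loss at most $\eta\Lambda$.

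*Proof:* Foldings of consecutive parts of a skeleton can be concatenated, and their losses add. Foldings can also be composed, if position $i$ of $\sigma'$ is given the weight of $\varphi^{-1}(i)$. Again the losses add.

Put $g=\lceil H(S+1)/\eta\rceil\ge2$, $k_0=1$ and
$$k_h=2gk_{h-1}\Big(1+g\,(|\mathcal I|+1)^{gk_{h-1}}\Big).$$
We show that a skeleton with a tree of height at most $h$ has a folding with at most $k_h$ items and loss at most $h(S+1)\Lambda/g$. By Theorem A, we can then take $k=k_H$.

A single item needs no folding. For a longer skeleton, first fold each child of the root by induction, and call the results *blocks*. The total loss so far is at most $(h-1)(S+1)\Lambda/g$. If there are at most $2g$ blocks, we are done. Otherwise all blocks have the same idempotent matrix $E$, and we fold once more.

*The new skeleton.* Choose a residue class of block indices modulo $g$ whose blocks weigh at most $\Lambda/g$ in total. Group the blocks into consecutive *units* of $g$ blocks, each beginning with a block of this class, called its *separator*. Fewer than $g$ blocks remain at each end, and we leave them unchanged.

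Partition the units into as few intervals as possible, subject to each interval either being a single unit or weighing at most $\Lambda/g$. Any two consecutive intervals together weigh more than $\Lambda/g$. Hence there are at most $2g$ intervals.

Regard units as $g$-tuples of blocks. Replace each interval by a list of its distinct units that ends with its last unit, and map every unit to its copy in this list. The interval and the list both have matrix $E$. There are at most $(|\mathcal I|+1)^{gk_{h-1}}$ distinct units, so the new skeleton has at most $k_h$ items.

*The loss.* Take a path $\rho'$ of the new skeleton. Let $p_0,p_1,\dots$ be its states at the boundaries of the lists, so that $E(p_i,p_j)=1$ whenever $i<j$. Call interval $i$ *reversible* if $E(p_i,p_{i-1})=1$.

If $p_{i-1}=p_j$ for some $j\ge i$, then interval $i$ is reversible. Irreversible intervals therefore start in distinct states, and there are at most $S$ of them.

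We now build $\rho$ through the same states $p_i$. On the unchanged ends, and on intervals with a single unit, we copy $\rho'$. On any other irreversible interval, we take an arbitrary path from $p_{i-1}$ to $p_i$. This loses at most $S\Lambda/g$ in total.

Consider a reversible interval $i$. Any two states $s,s'$ of $\rho'$ at block boundaries of its list satisfy $E(s,s')=1$. Indeed, steps of $E$ lead from $s$ to $p_i$, then to $p_{i-1}$, and then to $s'$, and $E$ is idempotent.

On the last $g-1$ blocks of each unit, we copy the corresponding part of $\rho'$. Each separator has matrix $E$. It can therefore be traversed from the end of the preceding copied part, or from $p_{i-1}$ for the first unit, to the start of the next copied part. The final part ends at $p_i$ because of the order of the list.

Only separators are lost in reversible intervals. The additional loss is thus at most $(S+1)\Lambda/g$, which completes the induction. ∎

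*Proof of Theorem 1:* We begin with achievability. Fix a frame $F$ and a word $a_i\in V_i$ for each slot. Encode a $t$-tuple of fillings $(f^1,\dots,f^t)$ item by item. A letter item is sent once, and slot $i$ is sent as
$$a_i\,f_i^1f_i^2\cdots f_i^t\,a_i .$$
The resulting word has length at most $t|F|$.

Suppose that two tuples give words that are not distinguishable. By Lemma 1(b) and (c), there is a sequence of states $\rho$, starting at $s_0$, such that the matrix $T$ of the two $i$-th pieces has entry 1 at $(\rho_{i-1},\rho_i)$ for all $i$. By Lemma 1(a), $\rho$ is a route. By Lemma 1(d), condition (1) holds at every position of every slot. The two tuples are therefore equal or adjacent in $G(F,\rho)^{\boxtimes t}$. So a set that is independent in $G(F,\rho)^{\boxtimes t}$ for all routes $\rho$ gives a code.

Each graph $G=G(F,\rho)$ is vertex-transitive, because positions within a slot may be permuted. This implies $C(G,P)=\log\Theta(G)$ for the uniform distribution $P$. To see this, take a largest independent set of $G^{\boxtimes t}$, and let $I$ be its largest subset of constant composition. This loses a factor of at most $(t+1)^{|V(G)|}$. The Cartesian product of the sets $\gamma(I)$, over all automorphisms $\gamma$ of $G$, is independent and has uniform composition. Its rate is $\frac1t\log|I|$, which tends to $\log\Theta(G)$.

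Theorem B and the monotonicity of $M(n)$ now give
$$\liminf_{n\to\infty}R_n\ge\min_\rho\frac{\log\Theta(G(F,\rho))}{|F|}.$$

We turn to the converse. Compute the following constants in order.

- Choose $L$ with $\beta(L)\le\varepsilon L/4$.
- Let $\mathcal I$ consist of all letters and all slots with $\ell\le L$. Put $\eta=\varepsilon/(4A)$, take $k$ from Lemma 4, and put $U=kA^L$.
- Choose $N_0\ge1$ so large that $N=N_0+3LU$ satisfies
$$3LUA+U\log(N+1)\le\varepsilon N/2. \tag{5}$$

Let $n$ be a multiple of $LN_0$, put $t=n/N_0$, and take a code of size $M(n)$.

*Step 1: Fix the pattern.* Cut each codeword into pieces of length $L$ and mark them by Lemma 2. At most $2^{\varepsilon n/4}$ patterns arise. Some subcode $\mathcal B_1$ with a common pattern therefore has size at least $M(n)2^{-\varepsilon n/4}$.

Replace each factor $avb$ of the marking by the slot $(D(a),|v|)$, and keep the remaining letters. This gives a skeleton $\sigma$ over $\mathcal I$. A word of $\mathcal B_1$ is determined by its free words $v_j$, which we now index by the slot positions $j$ of $\sigma$. By Lemma 1(b)–(d),
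$$\mathcal B_1\text{ is independent in }\boxtimes_jG_j(\rho)\text{ for every route }\rho\text{ of }\sigma. \tag{6}$$

*Step 2: Construct a frame.* Give slot $j$ the weight $|v_j|$, and give letter items weight 0. The total weight is at most $n$. Let $(\sigma',\varphi)$ be a folding from Lemma 4. From now on, $i$ indexes the slots of $\sigma'$.

For a codeword and $u\in V_i$, let $n_i(u)$ be the number of $j\in\varphi^{-1}(i)$ with $v_j=u$. There are at most $U$ pairs $(i,u)$. Hence all these counts are constant on a subcode $\mathcal B_2$ with
$$|\mathcal B_2|\ge|\mathcal B_1|\,(n+1)^{-U}.$$

Let $F$ be the frame on $\sigma'$ with $m_i(u)=\lceil n_i(u)/t\rceil$. Since $\sum_{i,u}\ell_in_i(u)\le n$,
$$|F|\le N_0+LU+2Lk\le N.$$

Let $\mathcal Z$ be the set of arrays that have, for each slot $i$, a sequence of composition $tm_i$. We embed $\mathcal B_2$ in $\mathcal Z$ as follows. In slot $i$, list the words $v_j$ with $j\in\varphi^{-1}(i)$ in order. Then append $tm_i(u)-n_i(u)$ copies of each $u$, in the same order for all codewords.

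*Step 3: Treat one route.* Fix a route $\rho'$ of $\sigma'$. The folding provides a route $\rho$ of $\sigma$ whose lost positions weigh at most $\eta n$. Fixing the free words at the lost positions to their most frequent joint value leaves a subcode $\mathcal B_3$ with
$$|\mathcal B_3|\ge|\mathcal B_2|\,A^{-\eta n}\ge|\mathcal B_2|\,2^{-\varepsilon n/4}.$$

Let $G'$ be the graph induced on $\mathcal Z$ by $\boxtimes_iG_i(\rho')^{\boxtimes t|m_i|}$. The words of $\mathcal B_3$ agree at lost positions, and $G_j(\rho)=G_{\varphi(j)}(\rho')$ at every other slot position. By (6), $\mathcal B_3$ is independent in $G'$.

Let $\mathcal Z_0\subseteq\mathcal Z$ consist of the arrays in which each slot $i$ is a concatenation of $t$ sequences of composition $m_i$. The graph induced on $\mathcal Z_0$ is $G(F,\rho')^{\boxtimes t}$.

Over an alphabet $V$, the number of sequences of length $m$ with a given composition of empirical entropy $h$ lies between $(m+1)^{-|V|}2^{mh}$ and $2^{mh}$ [19, Ch. 2]. Applying this to each slot gives
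$$|\mathcal Z_0|/|\mathcal Z|\ge(N+1)^{-Ut}.$$

Permutations of positions within slots are automorphisms of $G'$, and they act transitively on $\mathcal Z$. A uniformly random one moves, on average, $|\mathcal B_3||\mathcal Z_0|/|\mathcal Z|$ elements of $\mathcal B_3$ into $\mathcal Z_0$. Therefore
$$\Theta(G(F,\rho'))^t\ge\alpha\big(G(F,\rho')^{\boxtimes t}\big)\ge|\mathcal B_3|\,(N+1)^{-Ut}.$$

*Step 4: Combine the bounds.* The frame $F$ does not depend on $\rho'$, and $|F|\le N$. Hence
$$N\Gamma_N\ge\min_{\rho'}\log\Theta(G(F,\rho'))\ge N_0\Big(R_n-\frac\varepsilon2-\frac{U\log(n+1)}n\Big)-U\log(N+1).$$
Take the upper limit in $n$. Using $C\le A$ and (5), we obtain
$$N\Gamma_N\ge N\Big(C-\frac\varepsilon2\Big)-3LUA-U\log(N+1)\ge N(C-\varepsilon).\qquad∎$$

**Corollary 1.** Each of the following problems can be solved with an oracle for either of the others. In each, the required accuracy is part of the input.

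1. Approximate $\Theta(G)$ for a finite graph $G$.
2. Approximate $C$ for a channel of Section II-A.
3. Approximate $C$ for such a channel with binary input and output.

*Proof:* Theorem 1 and (2) reduce the second problem to the first. Every graph is the confusability graph of a memoryless channel, so Lemma 3 reduces the first problem to the third. The third is a special case of the second. ∎

The max–min form of (2) is natural for this model, because every finite expression $\max_i\min_j\log\Theta(G_{ij})$ is itself a capacity with $K_1=1$ and $K_2=2$. Let an input letter consist of an index $i$ and one vertex $v_{ij}$ of each graph. The first output is $(i,j)$, with $i$ taken from the first input and $j$ arbitrary. Each later output repeats $(i,j)$, together with an edge or singleton of $G_{ij}$ containing the current $v_{ij}$. Then $M(n+1)=\sum_i\min_j\alpha(G_{ij}^{\boxtimes n})$.

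### B. The $C>0$ case

Approximations of $C$ cannot certify that $C=0$. The next theorem gives an exact condition, which involves no graph capacities.

**Theorem 2 (positive capacity).** For every channel of Section II-A, the following are equivalent.

(i) $C>0$.

(ii) $\log M(n)>\beta(n)$ for at least one $n\ge1$, with $\beta$ as in (4).

(iii) Two distinguishable words have markings with the same pattern.

When these conditions hold, $C\ge2^{-S(S+1)^2}$. When they fail, $\log M(n)=O(n^{1-\delta}\log n)$.

*Proof:* Since $\beta(n)=o(n)$, (i) implies (ii). By Lemma 2 and the pigeonhole principle, (ii) implies (iii).

Assume (iii). Write the two words as in (3), with free words $v_i^{(0)}$ and $v_i^{(1)}$, and put $T_i=T(v_i^{(0)},v_i^{(1)})$. By Lemma 1, row $s_0$ of
$$Q=D(w_0)\,E_1T_1E_1\,D(w_1)\cdots E_rT_rE_r\,D(w_r) \tag{7}$$
is zero.

Encode a message $z\in\{0,1\}^t$ by putting $v_i^{(z_1)}\cdots v_i^{(z_t)}$ between $a_i$ and $b_i$, for every $i$. If $z_j\ne z_j'$, apply Lemma 1(d) at position $j$ for every $i$. It shows that the matrix $T$ of the two encodings is at most $Q$, so they are distinguishable. Thus
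$$C\ge1\Big/\sum_{i=1}^r|v_i^{(0)}|, \tag{8}$$
and (i) follows.

For the lower bound on $C$, choose the pair in (iii) so that the sum in (8) is smallest. Consider row $s_0$ of the partial products of (7) that end with $D(w_0),\dots,D(w_r)$. If two of these rows were equal, we could delete the part between them from both words and reduce the sum. Hence $r<2^S$.

For any words $u,u'$ of equal length, let $J(u,u')$ consist of $D(u)$, $D(u')$ and the set
$$\{(p,q,q'):\ p\xrightarrow{u/y}q\text{ and }p\xrightarrow{u'/y}q'\text{ for some }y\}.$$
It takes at most $2^{S^3+2S^2}$ values and determines $T(u,u')$. For letters $x,x'$, the value $J(ux,u'x')$ is determined by $J(u,u')$, $x$ and $x'$.

If two nonempty prefixes of the pair $(v_i^{(0)},v_i^{(1)})$ had the same value of $J$, we could shorten the pair without changing (7). So $|v_i^{(0)}|\le2^{S^3+2S^2}$, and (8) gives $C\ge2^{-S(S+1)^2}$. The last assertion of the theorem follows from the failure of (ii). ∎

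**Corollary 2.** Two channels of Section II-A with zero capacity still have zero capacity when used in parallel with independent noise.

*Proof:* Lemma 2 holds for any homomorphism into a finite monoid. Apply it to the pair of the two maps $D$. A long code of positive rate for the parallel channel would contain two words with the same pattern. These are distinguishable on one of the two channels, which would then satisfy (iii). ∎

**Theorem 3 (complexity of positivity).** Given the table of a channel, deciding whether $C>0$ is PSPACE-complete. This remains true for binary input and output. For binary input, a general output alphabet, $K_1=1$ and $K_2=2$, it is PSPACE-hard even to distinguish $C=0$ from $C=1$.

*Proof:* A nondeterministic algorithm keeps a Boolean row vector, initially the indicator of $s_0$. It repeatedly performs one of two operations.

- Guess a letter $x$, and multiply the vector by $D(x)$.
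- Guess a nonempty pair $(v,v')$ letter by letter, storing only $J$. Check that $D(v)=D(v')=E$ is idempotent, and multiply the vector by $E\,T(v,v')\,E$.

It accepts when the vector becomes zero. Since we may take $a_i=b_i=v_i^{(0)}$ in (3), it can accept exactly when (iii) holds. It uses polynomial space, so the problem is in PSPACE by Savitch's theorem.

For hardness, take a deterministic Turing machine confined to $m$ binary cells with given initial contents. Deciding whether it accepts is PSPACE-complete. We may assume that it starts in a nonaccepting state and runs forever unless it accepts.

The channel has binary input. Its outputs are $0$, $1$, $\bot$ and the tuples $(i,c,j,a)$. Here $i$ is a monitored cell, $c$ is a control state, $j$ is the head position, and $a$ is the content of cell $i$. The first output is the initial tuple for an arbitrary $i$, whatever the input. Later outputs follow these rules.

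- After $(i,c,j,a)$, the input $x$ gives $\bot$ if $j=i$ and $x\ne a$. Otherwise the machine takes one step as if it had read $x$, updating $a$ if $j=i$. The output is the new tuple, or $0$ if the new control state is accepting.
- After $\bot$, the output is $\bot$.
- After $0$ or $1$, the output equals the input.

Suppose the machine accepts. The sender transmits one arbitrary bit and then the symbols that the machine actually reads. For every $i$ the channel then becomes noiseless, so $C=1$.

Suppose the machine does not accept. Ignore the first input bit, and classify input words by the first time at which they depart from the symbols actually read. Words that never depart have a common output. So do words that first depart at the same time: take $i$ to be the head position at that time, so that the output is $\bot$ from then on. Hence $M(n)\le n$ and $C=0$.

Finally, apply Lemma 3 to this channel. The new memory lengths are $O(\log|\mathcal Y|)$, so the binary table can be built in polynomial time. ∎

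### C. The $C=0$ case

A memoryless channel of zero capacity carries no information without error. With memory, Theorem 2 allows up to $O(n^{1-\delta}\log n)$ bits. We now show that $\delta$ must depend on the channel.

**Theorem 4 (nearly linear growth).** For every integer $d\ge2$, there are a binary channel with finite input and output memories and constants $c_1,c_2>0$ such that, for all large $n$,
$$c_1\,n^{1-1/d}\le\log M(n)\le c_2\,n^{1-1/d}\log n .$$

*Proof:* By Lemma 3, we may use larger alphabets. We take $K_1=K_2=2$. An input letter consists of a *level* in $\{0,\dots,d\}$ and $d$ bits, called tracks. Cutting the input after every letter of level at least $i$ produces its *$i$-blocks*. The children of an $i$-block are the $(i-1)$-blocks inside it.

The channel has two absorbing modes, both visible in the output. In *open* mode it outputs the current input, and in *dead* mode it outputs a constant. Any other output shows an index $i\in[d]$ and a status, which is *wait*, *read* or *done*. With status read, it also shows the current input.

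The first output has any index, and status wait or read. Afterwards, let $i$ be the previous index and $\nu$ the level of the previous input.

- If $\nu<i-1$, the index and status are unchanged.
- If $\nu=i-1$, the index is unchanged. Wait becomes wait or read, and the other statuses become done.
- If $\nu\ge i$ and the status was wait, the channel becomes open.
- If $\nu\ge i$ and the status was not wait, the channel becomes dead when $\nu=d$. When $\nu<d$, it takes any index in $[\nu]$, with status wait or read.

Thus the channel partitions the first $d$-block into blocks of its choice. It reveals one whole child of each chosen block, or else it becomes open.

For achievability, use a $d$-block in which every block of positive level has $N$ children. Assign a message of $N^{d-1}$ bits to the $d$-block. Each $i$-block with $i\ge2$ divides its $N^{i-1}$ assigned bits equally among its children.

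For $i\ge1$, every child of an $i$-block has $N^{i-1}$ letters. On its track $i$, write all the bits assigned to that $i$-block. After the $d$-block, send the whole message once more.

If the channel becomes open, the receiver sees this last copy. Otherwise it learns the bits assigned to every chosen block, and together these form the message. Hence $\log M(2N^d)\ge N^{d-1}$.

For the converse, we claim that the channel can pass a complete $i$-block of $m$ letters without becoming open, while revealing at most $m^{1-1/i}$ letters. For $i=1$, it reveals one letter.

For $i\ge2$, let the children have lengths $m_1,\dots,m_r$. If $r\ge m^{1/i}$, the channel reveals a shortest child. Otherwise it treats each child separately. By induction and concavity, it then reveals at most
$$\sum_jm_j^{1-\frac1{i-1}}\le r^{\frac1{i-1}}\,m^{1-\frac1{i-1}}\le m^{1-\frac1i}$$
letters. This proves the claim.

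An input with no letter of level $d$ can produce the constant output $(d,\text{wait})$. Every other input of length $n$ has an output that reveals at most $n^{1-1/d}$ letters and is dead after the first $d$-block. Each chosen block contributes at least one revealed letter, and at most two further runs of equal output symbols.

So every input has a possible output with at most $3n^{1-1/d}+1$ runs. Distinct codewords share no output, and therefore
$$M(n)\le(n|\mathcal Y|+1)^{3n^{1-1/d}+1}.\qquad∎$$

## IV. Conclusion

For channels with finite input and output memories and a known initial state, confusability graphs still determine the zero-error capacity. A single graph is replaced by a maximum over frames and a minimum over routes. Approximating the capacity is consequently Turing equivalent to the memoryless problem, and positivity is decidable unconditionally.

These results do not settle whether the Shannon capacity of graphs is computable. The bound on $N$ in Theorem 1 is a tower of exponentials, so the formula is not a practical method and gives no closed form for particular channels. Reducing this bound is one natural problem. Another is to decide positivity for general finite-state channels with a hidden state, where Lemma 1 can fail.
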